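# Characterizing the linear SISO boundary actuators that admit backstepping for analytic nonlinear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cascades in which a linear PDE actuator drives a nonlinear ODE plant. We ask which actuators admit a backstepping transformation, that is, a change of the actuator state which installs a prescribed feedback law in the plant and leaves the actuator dynamics unchanged. The actuator is any approximately controllable and observable boundary control system with one input and one bounded output. Plants and feedback laws are real-analytic. We prove that a local transformation exists for all of them if and only if it exists for one scalar quadratic plant. This in turn holds if and only if the state space is a unital commutative Banach algebra on which the PDE operator is a derivation and the output map is multiplicative. In that case the reciprocal of the transfer function is entire of exponential type and determines a time window $[-a,b]$. We construct the transformation at every state for which the plant does not escape within this window. It is global for all plants exactly when $a=b=0$. We also give a frequency-domain test for stable, exactly controllable actuators, and reduce a class of coupled PDE-ODE systems to cascades. The examples include transport, wave and 1D diffusion equations, and a non-existence result for diffusion in higher dimensions.

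## 1. Introduction

Suppose that a feedback law $v=\kappa(w)$ has been designed for a plant $\dot w=f(w,v)$, and that $v$ can be applied only through an actuator modeled by a linear PDE with boundary input. The resulting cascade is
$$\dot w=f(w,Cz),\qquad \dot z=Lz,\qquad Bz=u.\tag{1.1}$$
The backstepping method seeks a new actuator state $\zeta=z-\Gamma(w,z)$ in which (1.1) becomes
$$\dot w=f(w,\kappa(w)+C\zeta),\qquad \dot\zeta=L\zeta,\qquad B\zeta=u-B\Gamma(w,z).\tag{1.2}$$
Under the control law $u=B\Gamma(w,z)$ the plant then follows its nominal closed loop, disturbed only by a free response of the actuator.

For linear plants, such transformations were found for the transport, diffusion and wave equations in [2], [3] and [4]. For nonlinear plants, Krstic [5] treated the transport equation under a forward completeness hypothesis. Bekiaris-Liberis and Krstic [6] treated the wave equation under forward and backward completeness hypotheses. For the diffusion equation, Irscheid, Gehring, Deutscher and Rudolph [7] built a transformation from the solution of a Cauchy problem and proved asymptotic stability. The survey [8] describes many extensions. Each of these constructions is tied to a particular class of PDEs.

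Natarajan [1] showed that linear plants need no such case-by-case treatment. Using a Sylvester equation, he proved that a cascade with any exponentially stable regular linear actuator is stabilizable precisely when the actuator transfer function passes a test at the unstable eigenvalues of the plant. Related abstract results are in [9] and [10]. He also asked for an abstract understanding of the transformations used in backstepping for coupled PDE-ODE systems. The abstract theory does not tell us which actuators admit backstepping, or why the completeness hypotheses in [5] and [6] differ. We answer these questions for single-input single-output (SISO) actuators and analytic plants.

To see the idea, let the actuator be a delay, so that $L=d/dx$ on $[0,b]$ and $Cz=z(0)$. The transformation in [5] is $\zeta=z-\kappa(p)$, where the predictor $p$ solves
$$Lp=f(p,z),\qquad Cp=w.\tag{1.3}$$
This works because states can be multiplied, $L$ obeys the Leibniz rule and $C$ is multiplicative. For $L=d^2/dx^2$ the pointwise product fails the Leibniz rule, but another product might satisfy it. There is only one candidate: the product of the states that generate the outputs $e^{s_1t}$ and $e^{s_2t}$ must be the state that generates $e^{(s_1+s_2)t}$.

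In Section 3 we show that a backstepping transformation for the single plant $\dot w=v+v^2$ forces this product to be bounded. We then show that an actuator with such a product is, modulo the radical of its algebra, a delay line which stores its output over a time window $[t-a,t+b]$. In Section 4 we prove that (1.3) is solvable in the algebra exactly when the plant does not escape within the window. This yields the characterization in Theorem 4.3. It also shows that forward completeness enters only if $b>0$, and backward completeness only if $a>0$. Section 5 contains examples.

Some ingredients come from elsewhere. An entire reciprocal transfer function is the basis of the flatness approach [11]. The product in Example 5.2 is a form of the convolution used in Borel summation for evolution equations [12], [13]. We use the Beurling–Domar theorem [14] and standard facts on Banach algebras [15], entire functions [16] and Hardy spaces [17]. To our knowledge, the characterization, the window and the solvability theorem for (1.3) are new.

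*Notation.* Spaces are real and are complexified when spectra are discussed. An analytic function on $\mathbb R^d$ is real-analytic on all of $\mathbb R^d$. The open right and left half-planes are $\mathbb C^+$ and $\mathbb C^-$. Operators act on vectors componentwise, and $M$ denotes a constant that may change between formulas.

## 2. Actuators and backstepping transformations

Let $Z$ be a Banach space. Let $L$ be a closed operator on $Z$ whose domain $Z_1$ carries the graph norm. Let $B\in\mathcal L(Z_1,\mathbb R)$ and $C\in\mathcal L(Z,\mathbb R)$ be nonzero. We call $(L,B,C)$ an *actuator* if $A=L|_{\ker B}$ generates a strongly continuous semigroup $\mathbb T$ on $Z$. Its growth bound is denoted by $\omega_0$. An output that is bounded only on $Z_1$ can be accommodated by placing a first-order filter at the input, as in [1], and taking $Z_1$ as the state space.

For $s\in\rho(A)$, the kernel of $L-s$ is spanned by a vector $N(s)$ with $BN(s)=1$, and
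$$N(s)-N(\beta)=(\beta-s)(s-A)^{-1}N(\beta)=(\beta-s)(\beta-A)^{-1}N(s).\tag{2.1}$$
The transfer function is $\mathbf G(s)=CN(s)$. The following assumption is in force throughout.

**Assumption 2.1.** The actuator is approximately controllable: the vectors $N(s)$, $s>\omega_0$, span a dense subspace of $Z$. It is approximately observable: $C\mathbb T_tz=0$ for all $t\ge0$ implies $z=0$.

The span of the $N(s)$ is also dense in $Z_1$. Indeed, by (2.1) its closure in $Z_1$ contains $(\beta-A)^{-1}Z=\ker B$ as well as $N(\beta)$. By analyticity, both density statements remain true when $s$ is restricted to any open subinterval of $(\omega_0,\infty)$. In particular $\mathbf G\not\equiv0$. Put
$$S=\{s>\max\{0,\omega_0\}\mid \mathbf G(s)\ne0\},\qquad e_s=N(s)/\mathbf G(s)\quad(s\in S).$$

A *motion* on an interval $I$ is a function $z\in C(I;Z)$ such that
$$\int_{t_1}^{t_2}z\,dt\in Z_1,\qquad z(t_2)-z(t_1)=L\int_{t_1}^{t_2}z\,dt\qquad\forall\,t_1,t_2\in I.$$
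It has input $u\in L^1_{\rm loc}(I)$ if also $B\int_{t_1}^{t_2}z=\int_{t_1}^{t_2}u$. The motions on $[0,\infty)$ with zero input are the functions $\mathbb T_tz(0)$. A motion is *classical* if it lies in $C^1(I;Z)\cap C(I;Z_1)$. The averages $h^{-1}\int_t^{t+h}z$ of a motion are classical motions, and they converge to it locally uniformly in the interior of $I$. A *trajectory* of (1.1) or (1.2) consists of a motion with the indicated input and a solution of the ODE.

**Definition 2.2.** Let $f:\mathbb R^n\times\mathbb R\to\mathbb R^n$ and $\kappa:\mathbb R^n\to\mathbb R$ be analytic, and let $\Omega\subset\mathbb R^n\times Z$ be open. A *backstepping transformation* for $(f,\kappa)$ on $\Omega$ is a diffeomorphism $\mathcal T(w,z)=(w,z-\Gamma(w,z))$ of $\Omega$ onto an open set such that

1. $\Gamma:\Omega\to Z_1$ is of class $C^2$ and $C\Gamma(w,z)=\kappa(w)$;
2. a curve in $\Omega$ is a trajectory of (1.1) if and only if its image is a trajectory of (1.2).

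The actuator is *compensable* if every analytic pair with $f(0,0)=0$ and $\kappa(0)=0$ has such a transformation on a neighborhood of the origin.

Requiring $\Gamma$ to take values in $Z_1$ is what gives meaning to the feedback $B\Gamma$.

**Definition 2.3.** A *Leibniz product* is a bounded, commutative and associative bilinear product $\star$ on $Z$ such that

1. $C(z\star h)=Cz\,Ch$ for all $z,h\in Z$;
2. $z\star h\in Z_1$ and $L(z\star h)=Lz\star h+z\star Lh$ for all $z,h\in Z_1$;
3. there is $\mathbf 1\in Z_1$ with $L\mathbf 1=0$ and $C\mathbf 1=1$.

For such a product, $e_{s_1}\star e_{s_2}$ lies in $\ker(L-s_1-s_2)$ and has output $1$. Hence
$$s_1+s_2\in S,\qquad e_{s_1}\star e_{s_2}=e_{s_1+s_2}\qquad\forall\,s_1,s_2\in S.\tag{2.2}$$
Similarly $\mathbf 1\star e_s=e_s$. By density, the product is unique and $\mathbf 1$ is its unit. We pass to an equivalent submultiplicative norm, invariant under complex conjugation. Then $Z$ and $Z_1$ are unital commutative Banach algebras.

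## 3. The algebra of an actuator

We first show that the product can be recovered from a single transformation.

**Proposition 3.1.** *Suppose that the pair $f(w,v)=v+v^2$, $\kappa(w)=-w$, with $n=1$, has a backstepping transformation on a neighborhood of the origin. Then the actuator has a Leibniz product.*

*Proof.* Let $Z_0$ be the span of the $e_s$. A classical motion passes through each $z\in Z_0$. Along the corresponding trajectory, $\Gamma(w,z)=z-\zeta$ is a motion that is continuous in $Z_1$. So $\Gamma$ solves the nonlinear Sylvester equation
$$\Gamma_w(w,z)f(w,Cz)+\Gamma_z(w,z)Lz=L\Gamma(w,z)\tag{3.1}$$
for all small $(w,z)\in\mathbb R\times Z_0$.

Let $\Gamma_1$ and $\Gamma_2$ be the first two derivatives of $\Gamma$ at the origin. Put $V(w,z)=(Cz,Lz)$, $x_0=(1,0)$ and $\mathbf 1=-\Gamma_1x_0$. From $C\Gamma=-w$ we get $C\mathbf 1=1$ and $C\Gamma_2=0$. Now expand (3.1) along rays through the origin. The first-order terms give $\Gamma_1V=L\Gamma_1$, so $L\mathbf 1=0$. After polarization, the second-order terms give
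$$L\Gamma_2(x,\bar x)=\Gamma_2(Vx,\bar x)+\Gamma_2(x,V\bar x)-2\,Cz\,C\bar z\,\mathbf 1\tag{3.2}$$
for $x=(w,z)$ and $\bar x=(\bar w,\bar z)$ in $\mathbb R\times Z_0$.

Define a bounded symmetric bilinear map on $Z$ by
$$z\star\bar z=-\tfrac12L\Gamma_2\big((0,z),(0,\bar z)\big).$$
The vectors $x_s=(1/s,e_s)$ satisfy $Vx_s=sx_s$, and $Vx_0=0$. By (3.2), $L\Gamma_2(x_0,x_0)=0$. Also $\Gamma_2(x_0,x_s)$ lies in $\ker(L-s)$ and has zero output, so it vanishes. Writing $h=\Gamma_2(x_{s_1},x_{s_2})$, we obtain
$$e_{s_1}\star e_{s_2}=-\tfrac12Lh=\mathbf 1-\tfrac12(s_1+s_2)h.$$
This vector lies in $\ker(L-s_1-s_2)$ and has output $1$. Thus (2.2) holds. Associativity, multiplicativity of $C$ and the Leibniz rule follow on $Z_0$. They extend by the density of $Z_0$ in $Z$ and in $Z_1$ and the closedness of $L$. ∎

The next theorem describes the algebra. The well-posedness of the actuator forces its spectrum to be real and provides cut-off functions.

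**Theorem 3.2.** *Suppose that the actuator has a Leibniz product.*

*(a) There is $\tau\in Z_1$ with $L\tau=\mathbf 1$ and $C\tau=0$, and the polynomials in $\tau$ are dense in $Z_1$ and in $Z$. For every $s\in\mathbb C$, the operator $L-s$ is onto and its kernel is spanned by $e^{s\tau}$. The function $\Delta(s)=Be^{s\tau}$ is entire of exponential type, equals $1/\mathbf G$ on $\rho(A)$, and has zero set $\sigma(A)$.*

*(b) The spectrum of $\tau$ in $Z$ is the interval $[-a,b]\ni0$, called the window, where*
$$b=\lim_{s\to+\infty}\frac{\log|\Delta(s)|}{s},\qquad a=\max\{0,a'\},\qquad a'=\limsup_{s\to+\infty}\frac{\log|\Delta(-s)|}{s}.\tag{3.3}$$
*The Gelfand transform maps each $z\in Z$ to a real function $\hat z\in C[-a,b]$ with $\hat z(0)=Cz$. If $a+b>0$ and $z\in Z_1$, then $\widehat{Lz}=\hat z'$. Every motion on $I$ has a continuous signal $y$, defined on $I+[-a,b]$, such that $\widehat{z(t)}(\theta)=y(t+\theta)$.*

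*(c) Let $\varepsilon>0$ and $T=a+b+\varepsilon$. There is a classical motion $\chi$ on $[0,T]$ with $\chi(0)=\mathbf 1$ and $\chi(T)=0$. Its signal $\gamma$ takes values in $[0,1]$, equals $1$ on $[-a,b]$, and vanishes from $b+\varepsilon$ onwards.*

*Proof.* (a) Fix $s_0\in S$. By (2.2), a character of $Z_1$ that annihilates $e_{s_0}$ annihilates $e_{s_0+s}$ for all $s\in S$. This is impossible by density, so $e_{s_0}$ is invertible in $Z_1$. Put $\tau=e_{s_0}^{-1}\star\partial_se_s|_{s=s_0}$. Since $L\partial_se_s=s\,\partial_se_s+e_s$ and $Le_s^{-1}=-se_s^{-1}$, we get $L\tau=\mathbf 1$. Since $Ce_s=1$, we get $C\tau=0$.

It follows that $Ce^{s\tau}=1$ and $(L-s)(e^{s\tau}\star z)=e^{s\tau}\star Lz$. So the operators $L-s$ are all similar to one another. They are therefore all onto, with kernel spanned by $e^{s\tau}$. Consequently $s-A$ is bijective exactly when $\Delta(s)\ne0$. In that case $e^{s\tau}=\Delta(s)N(s)$, and so $\Delta(s)\mathbf G(s)=1$. The density of the polynomials follows from that of the exponentials. Fix $\sigma>\omega_0$. The boundedness of $B$ on $Z_1$ and (2.1) give
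$$|\Delta(s)|\le M(1+|s|)\|e^{s\tau}\|\ \ (s\in\mathbb C),\qquad \|e^{s\tau}\|\le M(1+|s|)|\Delta(s)|\ \ (\operatorname{Re}s\ge\sigma).\tag{3.4}$$
The first bound shows that $\Delta$ has exponential type.

(b) Let $\Sigma$ be the spectrum of $\tau$. The characters of $Z$ correspond bijectively to the points of $\Sigma$, and $C$ corresponds to $0$.

*The spectrum is real.* Let $\theta\in\Sigma$. Since $|e^{s\theta}|\le\|e^{s\tau}\|$, (3.4) shows that $e^{s\theta}\mathbf G(s)/(s-\sigma+1)$ is bounded for $\operatorname{Re}s\ge\sigma$. The logarithm of its modulus on the line $s=\sigma+i\xi$ is therefore absolutely integrable against $d\xi/(1+\xi^2)$. The same holds for $\theta=0$. Subtracting, we find that $\xi\operatorname{Im}\theta/(1+\xi^2)$ is absolutely integrable. So $\theta$ is real.

*Cut-off functions.* The weight $\nu(\xi)=(1+|\xi|)\|e^{i\xi\tau}\|\ge1$ is even, continuous and submultiplicative. By (3.4), $\nu(\xi)\le M(1+|\xi|)^2|\Delta(\sigma+i\xi)|$. Hence $\int\log\nu(\xi)\,d\xi/(1+\xi^2)<\infty$. Let $\mathcal W$ be the algebra of functions
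$$\psi(\theta)=\int c_\psi(\xi)e^{i\xi\theta}d\xi,\qquad \int|c_\psi|\,\nu\,d\xi<\infty.$$
The Beurling–Domar theorem [14] states that, for such a weight, $\mathcal W$ contains nonzero functions with arbitrarily small support. Taking squared moduli and translating, we obtain *bumps* $\varphi\in\mathcal W$ with $\varphi\ge0$, $\int\varphi=1$ and compact support in any prescribed open interval. Convolutions of bumps with indicators of bounded intervals also belong to $\mathcal W$.

The formula $\psi(\tau)=\int c_\psi(\xi)e^{i\xi\tau}d\xi$ defines a homomorphism from $\mathcal W$ into $Z_1$, and the Gelfand transform of $\psi(\tau)$ is $\psi|_\Sigma$. The translates $\psi(t+\tau)$ form a classical motion with output $\psi(t)$. Moreover,
$$\psi(\tau)=0\quad\text{if }\operatorname{supp}\psi\text{ is compact and disjoint from }\Sigma.\tag{3.5}$$
To see this, choose $\psi_1\in\mathcal W$ equal to $1$ on $\operatorname{supp}\psi$ and to $0$ on $\Sigma$. Then $\mathbf 1-\psi_1(\tau)$ is invertible and annihilates $\psi(\tau)$.

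*The spectrum is an interval.* Suppose that $\theta_0\notin\Sigma$ separates two points of $\Sigma$. Take $\theta_1>\max\Sigma$, and let $\psi$ be the convolution of the indicator of $[\theta_0,\theta_1]$ with a bump supported close to $0$. By (3.5), $L\psi(\tau)=\psi'(\tau)=0$. So $\psi(\tau)$ is a multiple of $\mathbf 1$, although $\psi$ takes both values $0$ and $1$ on $\Sigma$. This contradiction shows that $\Sigma=[-a,b]$ for some $a,b\ge0$.

*The endpoints.* By the spectral radius formula, $s^{-1}\log\|e^{s\tau}\|\to b$ and $s^{-1}\log\|e^{-s\tau}\|\to a$ as $s\to+\infty$. So (3.4) gives the formula for $b$ and the inequality $a'\le a$. Suppose that $a>\max\{0,a'\}$, and take a bump $\varphi$ supported in $(-a,-\max\{0,a'\})$. The motion $\varphi(t+\tau)$ has the input
$$u(t)=\frac1{2\pi}\int\tilde\varphi(i\xi)\Delta(i\xi)e^{i\xi t}d\xi,\qquad \tilde\varphi(s)=\int\varphi(\theta)e^{-s\theta}d\theta.$$
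The function $\tilde\varphi\Delta$ is entire of exponential type and integrable on the imaginary axis. By the Paley–Wiener theorem [16], $u$ has compact support and
$$\max\operatorname{supp}u=\limsup_{s\to+\infty}s^{-1}\log|\tilde\varphi(-s)\Delta(-s)|\le\max\operatorname{supp}\varphi+a'<0.$$
Thus the input and the output both vanish for $t\ge0$. Observability gives $\varphi(\tau)=0$, which contradicts $\varphi|_\Sigma\ne0$. This proves (3.3).

The assertions about $\hat z$ hold for polynomials in $\tau$ and extend by density. For a classical motion, $\widehat{z(t)}(\theta)$ is annihilated by $\partial_t-\partial_\theta$ and so depends only on $t+\theta$. Averaging extends this to all motions. When $a=b=0$ the signal is simply the output.

(c) Take a bump $\varphi$ supported in $(b,b+\varepsilon)$ and put $\chi(t)=\int_t^T\varphi(r+\tau)\,dr$. By (3.5), $\varphi(\tau)=\varphi(T+\tau)=0$. Hence $L\chi(t)=-\varphi(t+\tau)=\dot\chi(t)$. The signal of $\chi$ is $\gamma(\theta)=\int_\theta^\infty\varphi$. Since $L\chi(0)=0$ and $C\chi(0)=1$, we have $\chi(0)=\mathbf 1$. ∎

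We now let analytic functions act on $Z$. Let $V(R,\rho)\subset\mathbb C^d$ be the product of $d$ copies of the open $\rho$-neighborhood of $[-R,R]$. If $F$ is holomorphic on this set and $X\in Z^d$ satisfies $|\hat X_j|\le R$, put
$$F^\star(X)=(2\pi i)^{-d}\oint\!\cdots\!\oint F(\lambda)\,(\lambda_1-X_1)^{-1}\star\cdots\star(\lambda_d-X_d)^{-1}d\lambda.$$
This is the usual holomorphic functional calculus. The map $F\mapsto F^\star(X)$ is a homomorphism, is bounded for the supremum norm, and respects composition. The Gelfand transform of $F^\star(X)$ is $F\circ\hat X$. If $F$ is holomorphic on $V(R,2\rho)$ and $|\hat Y_j|<\rho$, then
$$F^\star(X+Y)=\sum_\alpha\frac{(\partial^\alpha F)^\star(X)}{\alpha!}\star Y^\alpha.\tag{3.6}$$
Since real elements have real spectra, every analytic $F$ on $\mathbb R^d$ defines an analytic map $F^\star$ on all of $Z^d$.

An element $z\in Z_1$ that is invertible in $Z$ is invertible in $Z_1$. Indeed, choose $z_1\in Z_1$ so that $h=\mathbf 1-z\star z_1$ has norm less than one. The Neumann series of $h$ converges in $Z_1$, because $\|Lh^k\|\le k\|h\|^{k-1}\|Lh\|$. Hence $F^\star$ also maps $Z_1^d$ analytically into $Z_1$. Applying $L$ under the integral gives
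$$LF^\star(X)=\sum_j(\partial_jF)^\star(X)\star LX_j\qquad\forall\,X\in Z_1^d.\tag{3.7}$$

The next lemma says that a differential equation in the algebra cannot blow up unless its Gelfand transform does.

**Lemma 3.3.** *Suppose that the actuator has a Leibniz product. Let $F:\mathbb R^{n+k}\to\mathbb R^n$ be analytic, $x\in C([0,T];Z^k)$ and $q_T\in Z^n$. Suppose that for each $\theta\in[-a,b]$ the solution of*
$$\dot W_\theta=F\big(W_\theta,\widehat{x(t)}(\theta)\big),\qquad W_\theta(T)=\hat q_T(\theta)$$
*exists on $[0,T]$, with a bound independent of $\theta$. Then the solution of $\dot q=F^\star(q,x(t))$, $q(T)=q_T$, exists on $[0,T]$.*

*Proof.* It suffices to show that a solution on $(t_1,T]$, $t_1\ge0$, has a limit at $t_1$. Its Gelfand transform is $W_\theta(t)$. So the transforms of all components of $X(t)=(q(t),x(t))$ are bounded by some $R$. Let $d=n+k$. Choose $\rho$ and $M_0$ so that the components of $F$ are holomorphic and bounded by $M_0$ on $V(R,2\rho)$. Then choose $t_0\in(t_1,T]$ so that
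$$2^dM_0(t_0-t_1)<\rho/2,\qquad \|x_j(t)-x_j(t_0)\|\le\rho/2\quad\text{on }[t_1,t_0].$$

Let $\mathcal S$ consist of the elements $H^\star(X(t_0))$ with $H$ holomorphic and $|H|\le1$ on $V(R,\rho)$. It is a bounded multiplicative semigroup containing $\mathbf 1$. We use the standard renorming associated with such a semigroup [15]. Let $|z|_*$ be the operator norm of multiplication by $z$ with respect to the norm $h\mapsto\sup_{g\in\mathcal S}\|g\star h\|$. This is an equivalent submultiplicative norm. It satisfies $|g|_*\le1$ on $\mathcal S$ and, by commutativity, $|z|_*\le\|z\|$.

Cauchy's estimates now give $|(\partial^\alpha F_i)^\star(X(t_0))|_*\le\alpha!\,M_0\rho^{-|\alpha|}$. By (3.6), $|\dot q_i(t)|_*\le2^dM_0$ as long as $\max_j|q_j(t)-q_j(t_0)|_*\le\rho/2$. By the choice of $t_0$, the latter bound persists on $(t_1,t_0]$. So $q$ is Lipschitz there and has a limit at $t_1$. ∎

## 4. Nonlinear ODE plant with PDE actuator

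Suppose that the actuator has a Leibniz product, and let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be analytic. The case $m>1$ is needed only within proofs. Let $\Omega_f$ be the set of $(w,z)\in\mathbb R^n\times Z^m$ for which the ODE
$$W'(\theta)=f(W(\theta),\hat z(\theta)),\qquad W(0)=w\tag{4.1}$$
has a solution on $[-a,b]$. If $a=b=0$, then $\Omega_f$ is the whole space.

**Theorem 4.1.** *Suppose that the actuator has a Leibniz product and that $f$ is analytic. The predictor equation*
$$Lp=f^\star(p,z),\qquad Cp=w\tag{4.2}$$
*has a solution $p\in Z_1^n$ if and only if $(w,z)\in\Omega_f$. The solution $p=P_f(w,z)$ is unique, the set $\Omega_f$ is open, and $P_f:\Omega_f\to Z_1^n$ is analytic. If $m=1$, then $P_f(w(t),z(t))$ is a classical motion along every trajectory of (1.1) in $\Omega_f$.*

*Proof.* If $p$ solves (4.2), then $\hat p$ solves (4.1).

*Existence.* Let $(w,z)\in\Omega_f$. We run the actuator forward, switch the plant off just after the window, and then integrate backward in the algebra.

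Let $z(t)=\mathbb T_tz$ and let $y$ be its signal, so that $y=\hat z$ on $[-a,b]$. Choose $\varepsilon\in(0,1)$ so that $\varepsilon|f(\bar w,y(\theta))|<1$ whenever $|\bar w-W(b)|\le1$ and $b\le\theta\le b+1$. Take $T$, $\chi$ and $\gamma$ from Theorem 3.2(c). Then $W$ extends to $[-a,b+T]$ as a solution of $W'=\gamma f(W,y)$. It equals a constant $w_\infty$ from $b+\varepsilon$ onwards. Consider
$$\dot q=\chi(t)\star f^\star(q,z(t)),\qquad q(T)=w_\infty\mathbf 1.\tag{4.3}$$
The Gelfand transform of (4.3) is solved by $W_\theta(t)=W(t+\theta)$. By Lemma 3.3, $q$ exists on $[0,T]$. Moreover $Cq(0)=W(0)=w$.

We claim that $q(t)\in Z_1^n$ and $Lq=\dot q$ on $[0,T]$. Suppose first that $z\in(\ker B)^m$, so that $z(t)$ is a classical motion. Then (4.3) is locally solvable in $Z_1^n$. Wherever that solution exists, (3.7) shows that $d=Lq-\dot q$ satisfies
$$\dot d=\chi\star f_w^\star(q,z)\star d,\qquad d(T)=0.$$
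Here the terms containing $L\chi-\dot\chi$ and $Lz-\dot z$ have vanished. So $d=0$. Since $q$ and $\dot q$ are continuous in $Z^n$ on $[0,T]$, the solution has a limit in $Z_1^n$ at the end of any interval of existence. It therefore extends in $Z_1^n$ to $[0,T]$.

A general $z$ is a limit of vectors $z_k\in(\ker B)^m$. Keep $\chi$ and $w_\infty$ fixed. By continuous dependence, the corresponding solutions $q_k$ of (4.3) exist on $[0,T]$ for large $k$ and converge to $q$ in $C^1([0,T];Z^n)$. The preceding argument gives $Lq_k=\dot q_k$. The claim follows because $L$ is closed. Since $\chi(0)=\mathbf 1$, the vector $p=q(0)$ solves (4.2).

*Uniqueness and analyticity.* Let $H\in Z^{n\times n}$. Linear ODEs do not escape, so the existence part provides $\Psi\in Z_1^{n\times n}$ with $L\Psi=H\star\Psi$ and $C\Psi=I$. The function $\det\hat\Psi$ has no zeros, so $\Psi$ is invertible over $Z_1$. The substitution $p=\Psi\star p_1$ and Theorem 3.2(a) with $s=0$ show that
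$$p\mapsto(Lp-H\star p,\ Cp)\quad\text{is an isomorphism of }Z_1^n\text{ onto }Z^n\times\mathbb R^n.\tag{4.4}$$
If $p$ and $p+\delta$ both solve (4.2), then $\delta$ lies in the kernel of this map with $H=\int_0^1f_w^\star(p+r\delta,z)\,dr$. So $\delta=0$. Openness and analyticity follow from (4.4) and the analytic implicit function theorem.

*Trajectories.* Along a classical trajectory, $p=P_f(w,z)$ is continuously differentiable in $Z_1^n$. By (4.2) and (3.7), $d=\dot p-Lp$ lies in $Z_1^n$ and satisfies
$$Ld=f_w^\star(p,z)\star d+f_v^\star(p,z)\star(\dot z-Lz),\qquad Cd=\dot w-f(w,Cz).\tag{4.5}$$
Thus $d=0$ by (4.4). For a general trajectory, work on a compact interior interval $[t_1,t_2]$. Replace $z$ by its averages, and replace $w$ by the resulting solutions of the plant equation starting from $w(t_1)$. These classical trajectories converge uniformly to $(w,z)$. The identity $p(t_2)-p(t_1)=\int_{t_1}^{t_2}Lp\,dt$ passes to the limit, and $Lp$ is continuous. ∎

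Write $f_\kappa(w,v)=f(w,\kappa(w)+v)$. Call $f$ *forward complete* if, for every continuous input, all solutions of $\dot w=f(w,v)$ exist for all positive times. Define *backward complete* in the same way with negative times.

**Theorem 4.2.** *Suppose that the actuator has a Leibniz product, and let $f$ and $\kappa$ be analytic. Then*
$$\mathcal T(w,z)=\big(w,\ z-\kappa^\star(P_f(w,z))\big)$$
*is an analytic backstepping transformation of $\Omega_f$ onto $\Omega_{f_\kappa}$, with inverse*
$$\mathcal T^{-1}(w,\zeta)=\big(w,\ \zeta+\kappa^\star(P_{f_\kappa}(w,\zeta))\big).$$
*Both sets equal $\mathbb R^n\times Z$ provided that $f$ and $f_\kappa$ are forward complete if $b>0$, and backward complete if $a>0$.*

*Proof.* If $\zeta=z-\kappa^\star(p)$, then $f^\star(p,z)=f_\kappa^\star(p,\zeta)$. So $p$ solves the predictor equation for $(f,w,z)$ exactly when it solves the one for $(f_\kappa,w,\zeta)$. By Theorem 4.1, the two displayed maps are analytic and mutually inverse.

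The map $\Gamma=\kappa^\star\circ P_f$ takes values in $Z_1$ and satisfies $C\Gamma=\kappa(w)$. Along a trajectory of (1.1), Theorem 4.1 and (3.7) show that $\Gamma(w,z)$ is a classical motion, with input $B\Gamma(w,z)$. Subtracting it from $z$ gives (1.2). The converse follows by applying this argument to $(f_\kappa,-\kappa)$. The last assertion follows from the definition of $\Omega_f$. ∎

We can now state the characterization.

**Theorem 4.3.** *For an actuator satisfying Assumption 2.1, the following are equivalent.*

1. *The pair $f=v+v^2$, $\kappa=-w$ has a backstepping transformation near the origin.*
2. *The actuator has a Leibniz product.*
3. *The actuator is compensable.*

*Furthermore, every analytic pair has a backstepping transformation defined on all of $\mathbb R^n\times Z$ if and only if these conditions hold and $1/\mathbf G$ has exponential type zero. In that case the transformation of Theorem 4.2 is also onto $\mathbb R^n\times Z$.*

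*Proof.* Proposition 3.1 gives $1\Rightarrow2$. Theorem 4.2 gives $2\Rightarrow3$, since $\Omega_f$ contains the origin when $f(0,0)=0$. The implication $3\Rightarrow1$ is trivial.

By (3.3), type zero implies $a=b=0$. Conversely, if $a=b=0$ then $\tau$ is quasinilpotent, and $\Delta$ has type zero by (3.4). In this case Theorem 4.2 is global for every pair.

Now suppose that the pair $f=w^2+v$, $\kappa=-w^2-w$ has a globally defined transformation. The curve $(w,z)=(-1/t,0)$ is a trajectory on $(-\infty,0)$ and on $(0,\infty)$. On each interval, $\Gamma(-1/t,0)$ is a motion whose output $\kappa(-1/t)$ is unbounded as $t\to0$. By Theorem 3.2(b), these outputs extend continuously to $(-\infty,b)$ and $(-a,\infty)$, respectively. Hence $b=0$ and $a=0$. ∎

**Corollary 4.4.** *Let the actuator be compensable and let $\mathbb T$ be exponentially stable. Let $f$ and $\kappa$ be analytic with $f(0,0)=0$ and $\kappa(0)=0$, and let $\dot w=f_\kappa(w,v)$ be input-to-state stable. If $b>0$, assume that $f$ is forward complete. If $a>0$, assume that $f$ and $f_\kappa$ are backward complete. Then, under the analytic feedback*
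$$u=B\kappa^\star(P_f(w,z)),$$
*the cascade (1.1) has a unique trajectory on $[0,\infty)$ from each initial state. The origin is Lyapunov stable and globally attractive in $\mathbb R^n\times Z$.*

*Proof.* Input-to-state stability implies that $f_\kappa$ is forward complete. So $\mathcal T$ is a homeomorphism of $\mathbb R^n\times Z$, and it fixes the origin. It conjugates the closed loop to
$$\dot w=f_\kappa(w,C\zeta),\qquad \zeta(t)=\mathbb T_t\zeta(0).$$
This is an input-to-state stable system driven by an exponentially stable one, and so it has the stated properties. ∎

**Remark 4.5.** The product is needed only because of the nonlinearity. Let $f=Ew+Fv$ and $\kappa=Kw$, and let the actuator be arbitrary. Suppose that each eigenvalue $\lambda$ of $E$ and of $E+FK$ lies in $\rho(A)$ and satisfies $\mathbf G(\lambda)\ne0$. Then $(L-\lambda,C)$ is an isomorphism of $Z_1$ onto $Z\times\mathbb C$. Triangularizing gives (4.4) for these two constant matrices. The arguments based on (4.4) then produce a global linear backstepping transformation. So linear backstepping, like the stabilization in [1], is ensured by conditions on $\mathbf G$ at finitely many points. In contrast, the one quadratic plant in Theorem 4.3 excludes zeros of $\mathbf G$ everywhere. □

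The predictor also removes a class of couplings from the plant back into the actuator. Consider
$$\dot w=f(w,Cz),\qquad\dot z=Lz+Qg(w,Cz),\qquad Bz=u.\tag{4.6}$$
Here $g$ is analytic with values in $\mathbb R^k$, and the row $Q\in Z_1^{1\times k}$ satisfies $LQ=Q\Lambda$ for a real matrix $\Lambda$. Such coupling profiles include all linear combinations of the $e_s$, and so they are dense in $Z$. Put $c=CQ$.

**Proposition 4.6.** *Let the actuator be compensable and let $f$, $g$ and $Q$ be as above. Let $\Omega$ be the set of $(w,z)$ for which*
$$Lp=f^\star(p,z+cr),\qquad Lr=\Lambda r+g^\star(p,z+cr),\qquad Cp=w,\quad Cr=0\tag{4.7}$$
*has a solution in $Z_1^{n+k}$. Then $\Omega$ is open, and it is the whole space if $a=b=0$. The map $(w,z)\mapsto(w,\eta)$, $\eta=z+cr$, is an analytic diffeomorphism of $\Omega$ onto $\Omega_f$. A curve in $\Omega$ is a classical solution of (4.6) if and only if its image is a classical trajectory of (1.1) with input $u+cBr$.*

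*Proof.* Equation (4.7) is a predictor equation in dimension $n+k$, so Theorem 4.1 applies to it. To invert the map, put $p=P_f(w,\eta)$, solve $Lr=\Lambda r+g^\star(p,\eta)$, $Cr=0$ using (4.4), and put $z=\eta-cr$. Note that $C\eta=Cz$, and that $Q=ce^{\Lambda\tau}$ by (4.4).

Take a curve with classical regularity that satisfies $\dot w=f(w,Cz)$. Put
$$e=\dot\eta-L\eta,\qquad d=\dot p-Lp,\qquad\delta=\dot r-Lr+e^{\Lambda\tau}g(w,Cz).$$
As in (4.5), we find $Cd=0$, $C\delta=0$ and
$$Ld=f_w^\star\star d+f_v^\star\star e,\qquad L\delta=\Lambda\delta+g_w^\star\star d+g_v^\star\star e,$$
with coefficients evaluated at $(p,\eta)$. Also
$$\dot z-Lz-Qg(w,Cz)=e-c\delta.$$
If either $e=0$ or $e=c\delta$, then $(d,\delta)$ solves a homogeneous equation and vanishes by (4.4). These two conditions are therefore equivalent, which is the assertion. ∎

We end this section with a test in terms of $\mathbf G$. Let $\mathbb T$ be exponentially stable. For $u\in C_c^\infty(\mathbb R)$, let $\Phi u$ be the state at time $0$ of the motion that has input $u$ and is initially at rest. We call the actuator *exactly controllable* if $\Phi$ extends to a bounded map of $L^2(\mathbb R)$ onto $Z$.

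**Theorem 4.7.** *Let $\mathbb T$ be exponentially stable.*

*(a) If the actuator is compensable, then $1/\mathbf G$ is entire of exponential type and*
$$|\mathbf G(i\xi)\mathbf G(i\eta)|\le M(1+\max\{|\xi|,|\eta|\})^3\,|\mathbf G(i\xi+i\eta)|\qquad\forall\,\xi,\eta\in\mathbb R.$$

*(b) Conversely, the actuator is compensable if it is exactly controllable, $1/\mathbf G$ is entire of exponential type, and*
$$|\mathbf G(i\xi)\mathbf G(i\eta)|\le M(1+\min\{|\xi|,|\eta|\})^{-1}|\mathbf G(i\xi+i\eta)|\qquad\forall\,\xi,\eta\in\mathbb R.\tag{4.8}$$

*(c) Suppose that the actuator is exactly controllable and that $(1+|\xi|)^r|\mathbf G(i\xi)|$ is bounded above and away from zero for some $r\ge1$. Then it is compensable if and only if $1/\mathbf G$ is entire of exponential type.*

*Proof.* Part (a) follows from Theorem 3.2(a), from (3.4) with $\sigma=0$, and from the submultiplicativity of the norm. Part (c) follows from (a) and (b), since its hypothesis implies (4.8).

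We prove (b). For $u\in L^2(\mathbb R)$, the function $t\mapsto\Phi u(t+\cdot)$ is a motion with input $u$. Let $y_u$ be its output. Since $C\Phi$ is bounded, $\mathbf G\in H^2(\mathbb C^+)$. The two-sided Laplace transforms satisfy $\tilde y_u=\mathbf G\tilde u$ on the imaginary axis. By (4.8),
$$\frac{|\widetilde{y_{u_1}y_{u_2}}(i\xi)|}{|\mathbf G(i\xi)|}\le M\int|\tilde u_1(i\eta)\tilde u_2(i\xi-i\eta)|\Big(\frac1{1+|\eta|}+\frac1{1+|\xi-\eta|}\Big)d\eta.$$
By the Young and Cauchy–Schwarz inequalities, the right side has $L^2$ norm at most $M\|u_1\|\|u_2\|$. So the rule $y_{u_1\circ u_2}=y_{u_1}y_{u_2}$ defines a bounded, commutative and associative product on $L^2(\mathbb R)$.

We show that $\ker\Phi$ is an ideal. The function $\Delta=1/\mathbf G$ has exponential type and a finite logarithmic integral on the imaginary axis. It therefore has factorizations [16]
$$\mathbf G=e^{-bs}O_+\ \text{ on }\mathbb C^+,\qquad\Delta=e^{-a's}\,\Theta\,O_-\ \text{ on }\mathbb C^-,$$
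where $O_\pm$ are outer, $\Theta$ is a Blaschke product, $b\ge0$ and $a'\in\mathbb R$. Put $a=\max\{0,a'\}$. A function in the Smirnov class with boundary values in $L^p$ belongs to the Hardy space $H^p$ [17]. This gives two equivalences.

- The input $u$ is supported in $[0,\infty)$ if and only if $y_u$ is supported in $[b,\infty)$. This follows from $e^{bs}\tilde y_u=O_+\tilde u$.
- Both $u$ and $y_u$ are supported in $(-\infty,0]$ if and only if $y_u$ is supported in $(-\infty,-a]$. For "if", $\Delta\tilde y_u$ belongs to the Smirnov class of $\mathbb C^-$. For "only if", when $a'>0$ the identity $\Theta O_-\tilde y_u=e^{a's}\tilde u$ shows that the singular inner function $e^{a's}$ divides $\tilde y_u$.

Split $u=u_-+u_+$ at time $0$. Then $\Phi u=\Phi u_-$. By observability, this vanishes exactly when $y_{u_-}=0$ on $[0,\infty)$. Thus $\ker\Phi$ consists of the sums $u_1+u_2$ with $\operatorname{supp}y_{u_1}\subset(-\infty,-a]$ and $\operatorname{supp}y_{u_2}\subset[b,\infty)$. This is an ideal. So $\circ$ induces a bounded product $\star$ on $Z$, and $C$ is multiplicative because $C\Phi u=y_u(0)$.

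Translations are automorphisms for $\circ$. Hence the Sobolev space $H^1(\mathbb R)$ is a subalgebra on which $d/dt$ obeys the Leibniz rule. For $u\in H^1(\mathbb R)$ we have $\Phi u\in Z_1$ and $L\Phi u=\Phi\dot u$. Every $z\in Z_1$ has this form. Indeed, write $(L-1)z=\Phi u_1$ and solve $\dot u-u=u_1$ in $H^1(\mathbb R)$. Then $z-\Phi u$ is a multiple of $N(1)=\Phi e^{-|t|}$. So $L$ obeys the Leibniz rule on $Z_1$. Finally, take $\mathbf 1=N(0)/\mathbf G(0)$ and apply Theorem 4.3. ∎

## 5. Illustrative examples

**Example 5.1 (transport and wave equations).** Let $Z=H^1(0,b)$, $L=d/dx$, $Cz=z(0)$ and $Bz=z'(b)+z(b)$. This is a delay preceded by a filter, with $\mathbf G(s)=e^{-bs}/(1+s)$. The pointwise product is a Leibniz product, and the window is $[0,b]$. For analytic data, Theorem 4.2 gives the transformation of [5] together with its forward completeness hypothesis.

Next consider $\phi_{tt}=\phi_{xx}$ on $(0,1)$ with $\phi_x(0,t)=0$. Let the output be $\phi(0,t)$ and the input be $(\phi_x+\phi_t+\phi)(1,t)$. The formula $z(\pm x)=\phi(x)\pm\int_0^x\phi_t$ identifies the energy space with $H^1(-1,1)$, and $L$ with $d/dx$. The pointwise product is again a Leibniz product. The window is now $[-1,1]$, which accounts for the backward completeness hypothesis in [6].

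**Example 5.2 (diffusion equation).** Let $Z=H^1(0,1)$, $Z_1=\{z\in H^3(0,1)\mid z'(0)=0\}$, $Lz=z''$, $Bz=z'(1)+z(1)$ and $Cz=z(0)$. The semigroup is exponentially stable, and
$$1/\mathbf G(s)=\sqrt s\sinh\sqrt s+\cosh\sqrt s$$
has exponential type zero. The actuator is approximately controllable because even polynomials are dense in $Z$. It is approximately observable because the eigenvalues of $A$ are simple and no eigenfunction vanishes at $0$.

We construct the product. Each $z\in H^1(0,\infty)$ can be written as $z(x)=\int_0^\infty c_z(\alpha)\cos(\alpha x)\,d\alpha$, with
$$\|z\|_{H^1}^2=\frac\pi2\int_0^\infty(1+\alpha^2)|c_z|^2d\alpha,\qquad\|c_z\|_{L^1}\le\|z\|_{H^1}.$$
Define
$$(z\star h)(x)=\int_0^\infty\!\!\int_0^\infty c_z(\alpha)c_h(\beta)\cos\big(x\sqrt{\alpha^2+\beta^2}\big)\,d\alpha\,d\beta.$$
This product is commutative and associative, and evaluation at $0$ is multiplicative. For fixed $\beta$, a change of variable shows that $\int_\beta^\infty c_z(\alpha)\cos(x\sqrt{\alpha^2+\beta^2})\,d\alpha$ has squared $H^1$ norm
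$$\frac\pi2\int_\beta^\infty(1+\alpha^2+\beta^2)\frac{\sqrt{\alpha^2+\beta^2}}{\alpha}|c_z(\alpha)|^2d\alpha\le2\sqrt2\,\|z\|_{H^1}^2.$$
Minkowski's inequality, applied to the regions $\alpha\ge\beta$ and $\beta\ge\alpha$, gives $\|z\star h\|_{H^1}\le4\|z\|_{H^1}\|h\|_{H^1}$. If $z\in H^3(0,\infty)$ and $z'(0)=0$, then $c_{z''}=-\alpha^2c_z$. This yields the Leibniz rule.

Finally, $(z\star h)(x)$ is the value at the origin, at time $x$, of the solution of the planar wave equation with initial position $z(|y_1|)h(|y_2|)$ and zero initial velocity. By finite speed of propagation, $z\star h$ on $[0,1]$ depends only on $z$ and $h$ on $[0,1]$. So $\star$ induces a Leibniz product on $Z$, with $a=b=0$.

Corollary 4.4 therefore applies with no completeness hypothesis. For instance, take the plant $\dot w=w^2+v$, which has finite escape times, and $\kappa=-w^2-w$. The globally stabilizing feedback is
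$$u=-B(p\star p+p),\qquad p''=p\star p+z,\quad p(0)=w,\quad p'(0)=0.$$
The inverse transformation is explicit:
$$z=\zeta-p-p\star p,\qquad p(x)=w\cos x+\int_0^x\sin(x-y)\zeta(y)\,dy.$$

**Example 5.3 (diffusion with measurable coefficients).** Let $\varrho$ and $k$ be measurable on $(0,1)$ and lie between two positive constants. Consider
$$\varrho z_t=(kz_x)_x,\qquad(kz_x)(0,t)=0,\qquad(kz_x+z)(1,t)=u(t),$$
with output $z(0,t)$. Here we take as state space $Z$ the states reachable from rest with square-integrable inputs, with the norm induced by the inputs.

The system on $L^2(0,1)$ is null controllable in every positive time [18]. By [19], its restriction to $Z$ is then well-posed and exactly controllable. The restriction is exponentially stable, since the system on $L^2(0,1)$ is and $\mathbb T_1$ maps $L^2(0,1)$ boundedly into $Z$. It is approximately observable as in Example 5.2. Sturm–Liouville theory [20] and Hadamard's theorem give
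$$\mathbf G(s)=\prod_{j\ge1}(1+s/\lambda_j)^{-1},\qquad 0<\lambda_j\sim c_0j^2.$$
So $1/\mathbf G$ has type zero. Also $\mathbf G\in H^2(\mathbb C^+)$, which makes the output bounded on $Z$.

The even function $\mu(\xi)=-\log|\mathbf G(i\xi)|$ increases on $[0,\infty)$, and
$$\mu'(\xi)=\sum_j\frac{\xi}{\lambda_j^2+\xi^2}\sim c_1\xi^{-1/2}$$
for some $c_1>0$. For large $\eta$ and $\xi\ge\eta$, we get $\mu(\xi+\eta)-\mu(\xi)\le1.1\,c_1\sqrt\eta$ and $\mu(\eta)\ge1.9\,c_1\sqrt\eta$. Since $\mu'$ is bounded, (4.8) follows. By Theorems 4.7 and 4.3, every analytic pair has a global backstepping transformation on $\mathbb R^n\times Z$.

**Example 5.4 (actuators that are not compensable).** Replace the output in Example 5.2 by $z(x_0)$, with any $x_0\in(0,1]$ for which Assumption 2.1 holds. The function $\cos(\pi x/2x_0)$ is an eigenvector of $L$ with zero output. By Theorem 3.2(a), the actuator is not compensable.

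Now let $A$ be the Dirichlet or Neumann Laplacian on a bounded smooth domain in $\mathbb R^d$, $d\ge2$. Take any scalar boundary input and bounded output satisfying Assumption 2.1, and suppose that the actuator is compensable. By Theorem 3.2(a), the eigenvalues $-\lambda_j$ are simple and form the zero set of an entire function of exponential type. Lindelöf's theorem [16] says that the sums of the reciprocals of its nonzero zeros over discs centered at $0$ are bounded. So $\sum_{\lambda_j\ne0}1/\lambda_j<\infty$, which contradicts Weyl's law $\lambda_j\sim c_0j^{2/d}$. Thus even the quadratic pair in Theorem 4.3 has no local backstepping transformation.

## 6. Conclusions and future work

For approximately controllable and observable SISO boundary actuators with bounded output, backstepping for all analytic plants is equivalent to the existence of a Leibniz product. When the product exists, one predictor equation gives the transformation for every such plant. The transfer function determines the time window within which the plant must not escape. The same equation converts coupled systems with a dense class of coupling profiles into cascades, which answers part of the question raised in [1].

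The negative results concern transformations in the sense of Definition 2.2 and do not exclude stabilization by other means. The two inequalities in Theorem 4.7(a) and (b) differ by a polynomial factor, and we have not closed this gap outside the class in part (c). Other open directions are actuators with several dissimilar channels, arbitrary coupling profiles, and the corresponding question for PDE sensors.
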